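\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Approximation of rejective sampling inclusion probabilities\\ by exchanging one unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boistard, Lopuha\"a and Ruiz-Gazen expanded the joint inclusion probabilities of rejective sampling, of any order, with a uniform remainder $O(d^{-2})$, where $d$ is the variance of the size of the underlying Poisson sample. Their proof rests on Edgeworth expansions. We give a short, self-contained proof of the full theorem that needs no limit theorem and no characteristic function. It is based on an exact identity, obtained by exchanging one unit between two independent samples. As an application, the same identity yields explicit two-sided bounds in which the order may grow with $d$.
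\end{abstract}

\tableofcontents

\section{Introduction}

Rejective sampling, or conditional Poisson sampling, draws $n$ units with unequal probabilities from a population of size $N$. Each unit $i$ is selected independently with probability $p_i$, where $\sum_ip_i=n$, and the result is accepted only if it consists of exactly $n$ units. The conditioning makes the selections dependent, and the strength of the dependence is governed by $d=\sum_ip_i(1-p_i)$.

\citet{Hajek1964,Hajek1981} showed that the first and second order inclusion probabilities satisfy
\[
\pi_{ij}=\pi_i\pi_j\left\{1-d^{-1}(1-\pi_i)(1-\pi_j)+o(d^{-1})\right\},\qquad d\to\infty.
\]
\citet{AGL2005} studied correlations of higher order through a local limit expansion, under a stability condition that forces $d$ to be of order $N$. Assuming only that $d\to\infty$, \citet{BLR2012} extended H\'ajek's formula to every order and improved the remainder to $O(d^{-2})$. They used the result to verify correlation conditions that arise in the asymptotic theory of survey estimators. Their proof, by Edgeworth expansions, is the only one of the full statement that we know. Later non-asymptotic work includes a comparison of $\pi_i$ with $p_i$ by \citet{BC2016}, and semi-definite bounds on the covariance matrix of the inclusion indicators by \citet{RS2022} and \citet{CC2026}. These bounds do not give the expansion.

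Our aim is an elementary proof of the theorem of \citet{BLR2012}. To force a unit $i$ into a sample $S$ that misses it, we draw an independent sample $T$ conditioned to contain $i$, and let $i$ replace a uniformly chosen unit of $S\setminus T$. This produces exactly the conditional law. A given unit $j\in S$ is displaced when $i\notin S$, $j\notin T$, and $j$ is the one chosen among the roughly $d$ units of $S\setminus T$. These three requirements account for the three factors in $(1-\pi_i)(1-\pi_j)d^{-1}$. The only general inequality needed to make this precise is Jensen's.

Section~\ref{sec:main} states three lemmas and derives the theorem from them. Section~\ref{sec:appl} gives a version with explicit constants. Section~\ref{sec:proofs} contains the remaining proofs and credits the ideas taken from earlier work.

\section{Notation and main result}\label{sec:main}

Let $\mathcal U=\{1,\dots,N\}$. A random set $S\subset\mathcal U$ is a \emph{rejective sample} of size $n$ with parameters $p_1,\dots,p_N\in[0,1]$ if it has $n$ elements and its law is
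\begin{equation}\label{eq:def}
P_{RS}(s)=c\prod_{i\in s}p_i\prod_{i\notin s}(1-p_i),\qquad |s|=n,
\end{equation}
for a normalizing constant $c$. We assume $\sum_ip_i=n$ only where this is stated. The class of rejective samples is then closed under two operations. The complement of $S$ is rejective, with parameters $1-p_i$. Conditioning on $i\in S$ or on $i\notin S$ gives the rejective sample in which $p_i$ is replaced by $1$ or by $0$. Throughout, we condition only on events of positive probability.

The inclusion probabilities are $\pi_A=\PP(A\subset S)$, written $\pi_i$ and $\pi_{ij}$ when $A$ is $\{i\}$ or $\{i,j\}$. Put
\[
d=\sum_{i=1}^Np_i(1-p_i),\qquad D=\sum_{i=1}^N\pi_i(1-\pi_i).
\]
We write $s+i$ for $s\cup\{i\}$ and $s-i$ for $s\setminus\{i\}$. The first lemma is the exchange described in the introduction.

\begin{lemma}\label{lem:swap}
Let $S$ be a rejective sample with $\pi_i>0$. Let $T$ be independent of $S$ and have the law of $S$ given $i\in S$. If $i\in S$, put $S^*=S$. Otherwise choose $J$ uniformly in $S\setminus T$ and put $S^*=S+i-J$. Then $S^*$ has the law of $S$ given $i\in S$.
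\end{lemma}

The second lemma controls the number of units among which $J$ is chosen.

\begin{lemma}\label{lem:M}
Let $S$ and $T$ be independent rejective samples, possibly with different parameters, and let $M=|S\setminus T|$.
\begin{itemize}
\item[(a)] Conditioning on the presence or absence of one given unit in $S$, or in $T$, leaves $S$ and $T$ independent and rejective, and changes $\E M$ by at most $1$.
\item[(b)] If a given unit $j$ belongs to $S\setminus T$ almost surely and $\E M>1$, then
\[
\frac1{\E M}\le\E\left[\frac1M\right]\le\frac1{\E M-1}.
\]
\end{itemize}
\end{lemma}

The third lemma allows us to pass between the $\pi_i$ and the $p_i$.

\begin{lemma}\label{lem:first}
If $\sum_ip_i=n$ and $d>0$, then $|D-d|\le2$, and $|\pi_i-p_i|\le1/(2d)$ for all $i$.
\end{lemma}

The lemmas are proved in Section~\ref{sec:lemmas}. The following is Theorem~1 of \citet{BLR2012}.

\begin{theorem}\label{thm:main}
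Consider the design \eqref{eq:def} with $\sum_ip_i=n$, and let $A\subset\mathcal U$ have $k\ge2$ elements. As $d\to\infty$,
\begin{align*}
\text{\rm(i)}\qquad\pi_A&=\Bigl(\prod_{i\in A}\pi_i\Bigr)\Bigl(1-d^{-1}\sum_{i,j\in A:\,i<j}(1-p_i)(1-p_j)+O(d^{-2})\Bigr),\\
\text{\rm(ii)}\qquad\pi_A&=\Bigl(\prod_{i\in A}\pi_i\Bigr)\Bigl(1-d^{-1}\sum_{i,j\in A:\,i<j}(1-\pi_i)(1-\pi_j)+O(d^{-2})\Bigr).
\end{align*}
The implied constants depend only on $k$. In particular, both expansions are uniform in $A$.
\end{theorem}

\begin{proof}
Let $d>k+5$. We may assume that $\pi_i>0$ for all $i\in A$, since otherwise both sides vanish. Fix $i\in A$ and $B\subset A-i$.

\emph{Step 1: an exact identity.} Take $S,T,J,S^*$ as in Lemma~\ref{lem:swap} and let $M=|S\setminus T|$. The set $S^*$ contains $B$ if and only if $S$ contains $B$ and no unit of $B$ is displaced. Hence
\[
\pi_B-\frac{\pi_{B+i}}{\pi_i}=\sum_{j\in B}\PP(B\subset S,\ i\notin S,\ J=j)=\sum_{j\in B}\PP(F_j)\,\theta_j,
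\]
where $F_j=\{B\subset S,\ i\notin S,\ j\notin T\}$ and $\theta_j=\E[1/M\mid F_j]$. If $\PP(F_j)=0$, we set $\theta_j=1/d$. By independence, $\PP(F_j)=(\pi_B-\pi_{B+i})(\pi_i-\pi_{ij})/\pi_i$, so that
\begin{equation}\label{eq:identity}
\pi_i\pi_B-\pi_{B+i}=(\pi_B-\pi_{B+i})\sum_{j\in B}(\pi_i-\pi_{ij})\,\theta_j.
\end{equation}

\emph{Step 2: the size of $\theta_j$.} For two independent, unconditioned samples from the design, the mean of $|S\setminus T|$ is $D$. The law of our pair given $F_j$ arises from such samples by imposing $B\subset S$, $i\notin S$, $i\in T$ and $j\notin T$. These are $|B|+3\le k+2$ conditions on single units. Lemmas~\ref{lem:M}(a) and~\ref{lem:first} therefore give $|\E[M\mid F_j]-d|\le k+4$. Since $j\in S\setminus T$ on $F_j$, Lemma~\ref{lem:M}(b) yields
\begin{equation}\label{eq:theta}
\frac1{d+k+4}\le\theta_j\le\frac1{d-k-5}.
\end{equation}
Thus $\theta_j=d^{-1}+O(d^{-2})$.

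\emph{Step 3: substitution.} The right side of \eqref{eq:identity} lies between $0$ and $\pi_i\pi_B\sum_j\theta_j$. Hence $\pi_{B+i}=\pi_i\pi_B(1+O(d^{-1}))$, and in particular $\pi_{ij}=\pi_i\pi_j(1+O(d^{-1}))$. Inserting these two estimates in the right side of \eqref{eq:identity} gives
\[
\pi_{B+i}=\pi_i\pi_B\Bigl(1-d^{-1}(1-\pi_i)\sum_{j\in B}(1-\pi_j)+O(d^{-2})\Bigr).
\]
Adding the units of $A$ one at a time proves (ii). Part (i) follows because $\pi_i=p_i+O(d^{-1})$ by Lemma~\ref{lem:first}.
\end{proof}

\section{Application: explicit bounds for inclusion probabilities of growing order}\label{sec:appl}

Neither \eqref{eq:identity} nor \eqref{eq:theta} is asymptotic. Together they give bounds that can be evaluated for a given finite population. Write
\[
\sigma_A=\sum_{i,j\in A:\,i<j}(1-\pi_i)(1-\pi_j).
\]

\begin{proposition}\label{prop:explicit}
In the setting of Theorem~\ref{thm:main}, if $d>3k+4$, then
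\[
\exp\Bigl(-\frac{\sigma_A}{d-3k-4}\Bigr)\prod_{i\in A}\pi_i\ \le\ \pi_A\ \le\ \exp\Bigl(-\frac{\sigma_A}{d+k+4}\Bigr)\prod_{i\in A}\pi_i.
\]
\end{proposition}

The proof is in Section~\ref{sec:prop}. For fixed $k$, the proposition recovers Theorem~\ref{thm:main}(ii). Since $\sigma_A\le k^2/2$, it also shows that
\[
\pi_A=(1+o(1))\,e^{-\sigma_A/d}\prod_{i\in A}\pi_i
\]
whenever $d\to\infty$ and $k=o(d^{2/3})$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas~\ref{lem:swap}, \ref{lem:M} and~\ref{lem:first}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
If $i\notin S$, then $S\setminus T$ is not empty, because $i\in T$ and $|S|=|T|$. Put $T^*=T-i+J$ in this case, and $T^*=T$ otherwise. We claim that for all sets $s,t$ of size $n$ with $i\in s$,
\begin{equation}\label{eq:pair}
\PP(S^*=s,\ T^*=t)=P_{RS}(s)P_{RS}(t)/\pi_i.
\end{equation}
If $i\in t$, no exchange has taken place, and this is the law of $(S,T)$. If $i\notin t$, let $m=|t\setminus s|\ge1$. The outcome $(s,t)$ arises exactly from the $m$ pairs
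\[
(S,T)=(s-i+j,\ t+i-j),\qquad j\in t\setminus s.
\]
Each of them has probability $P_{RS}(s)P_{RS}(t)/\pi_i$, since the exchange only moves factors between the two products \eqref{eq:def}. Each has $|S\setminus T|=m$, and so leads to $(s,t)$ with probability $1/m$. This proves \eqref{eq:pair}, and summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
By Lemma~\ref{lem:swap}, a rejective sample can be conditioned to contain a unit $h$ by at most one exchange, in which $h$ enters. By the same lemma for the complement, it can be conditioned to miss $h$ by at most one exchange, in which $h$ leaves.

(a) The condition concerns only one sample, so it preserves independence, and we saw in Section~\ref{sec:main} that this sample remains rejective. One exchange changes $M$ by at most $1$.

(b) The lower bound is Jensen's inequality. For the upper bound, let $h\ne j$ satisfy $\PP(h\in S\setminus T)>0$. Force $h$ into $S$ and, independently, out of $T$. The resulting pair has the law of $(S,T)$ given $h\in S\setminus T$. Its set difference contains $h$ and $j$, and is contained in $(S\setminus T)+h$. Hence $\E[1/(M-1)\mid h\in S\setminus T]\ge\E[1/M]$. As $M-1$ counts the units of $S\setminus T$ other than $j$, summing over these $h$ gives
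\[
1\ge\PP(M>1)=\sum_{h}\PP(h\in S\setminus T)\,\E\Bigl[\frac1{M-1}\Bigm|h\in S\setminus T\Bigr]\ge(\E M-1)\,\E\Bigl[\frac1M\Bigr].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $I_i$ be the indicator of $i\in S$. Because $|S|=n=\sum_jp_j$, we can define
\[
W=W(S)=\sum_{j\in S}(1-p_j)=\sum_{j\notin S}p_j.
\]
Adding the means of the two sums gives
\[
2\,\E W=\sum_j(\pi_j+p_j-2\pi_jp_j)=d+D+\sum_j(\pi_j-p_j)^2\ge d+D.
\]
By \eqref{eq:def}, for all $i$ and $j$,
\[
(1-p_i)p_j\,\PP(i\in S,\ j\notin S)=p_i(1-p_j)\,\PP(i\notin S,\ j\in S).
\]
Summing over $j$ gives $(1-p_i)\E[I_iW]=p_i\E[(1-I_i)W]$, that is,
\begin{equation}\label{eq:sampford}
\E[I_iW]=p_i\,\E W.
\end{equation}
If $\pi_i=0$, this forces $p_i=0$. Otherwise, with $S^*$ as in Lemma~\ref{lem:swap}, it reads
\[
(p_i-\pi_i)\,\E W=\pi_i\,\E[W(S^*)-W(S)].
\]
An exchange takes place with probability $1-\pi_i$ and changes $W$ by at most $1$. In either case, therefore,
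\[
|\pi_i-p_i|\le\frac{2\pi_i(1-\pi_i)}{d+D}\le\frac1{2d}.
\]
Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, we also get $|D-d|\le\sum_i|\pi_i-p_i|\le2D/(d+D)\le2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Comparison with earlier arguments}\label{sec:comp}

\citet{BLR2012} quote a local Edgeworth expansion for Bernoulli sums from \citet{Hajek1981}. They express its terms through Hermite polynomials and cumulants, bound the cumulants, and apply the expansion to order four, both with and without conditioning on $A\subset S$. The contributions of the third and fourth cumulants to the $d^{-1}$ term then cancel. In the proof above, the normalizing constant $c$ is never estimated and these contributions never appear. Their method does give more information along the way, namely the $d^{-1}$ terms in the expansions of $c/\sqrt{2\pi d}$ and of $\pi_i/p_i$. Theorem~\ref{thm:main} involves neither.

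Several of our ingredients have precedents, although the proof relies on none of the following results. The invariance of $P_{RS}(s)P_{RS}(t)$ under exchanges between $s$ and $t$ is the basis of the proof of Theorem~2(b) of \citet{RS2022}, which is the earlier argument closest to ours. The existence of a coupling by one exchange is an instance of the stochastic covering property of strongly Rayleigh measures; see \citet{PP2014}, who build on \citet{BBL2009}. To obtain \eqref{eq:identity} we need the explicit rule of Lemma~\ref{lem:swap} for the displaced unit. Lemma~\ref{lem:M}(b) uses the size-bias argument for negatively related indicators that is standard in Poisson approximation \citep{BHJ1992}. Identity \eqref{eq:sampford} is the classical fact that the design of \citet{Sampford1967} has inclusion probabilities $p_i$. Comparing $\pi_i$ with $p_i$ by exchanging units within a single sample goes back to \citet{Hajek1964}, and a bound of the same kind as Lemma~\ref{lem:first} is Lemma~6 of \citet{BC2016}.

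\subsection{Proof of Proposition~\ref{prop:explicit}}\label{sec:prop}

\begin{proof}
Again we may assume that $\pi_i>0$ for all $i\in A$. Put $\theta=1/(d-k-5)$, so that $(2k-1)\theta<1$. For $i\in A$ and $B\subset A-i$ with $\pi_B>0$, let
\[
x=1-\frac{\pi_{B+i}}{\pi_i\pi_B},\qquad u=1-\frac{\pi_{B+i}}{\pi_B},\qquad u_j=1-\frac{\pi_{ij}}{\pi_i}\quad(j\in B).
\]
Then $u,u_j\in[0,1]$, and \eqref{eq:identity} becomes $x=u\sum_{j\in B}u_j\theta_j$. By \eqref{eq:theta}, $0\le x\le|B|\theta u\le(k-1)\theta<1$. In particular $\pi_{B+i}>0$, so by induction every subset of $A$ has positive inclusion probability. Since $u=1-\pi_i+\pi_ix$, we obtain
\[
1-\pi_i\le u\le\frac{1-\pi_i}{1-|B|\theta},\qquad 1-\pi_j\le u_j\le\frac{1-\pi_j}{1-\theta},
\]
where the second pair of bounds is the first with $(\{i\},j)$ in place of $(B,i)$. With $a=(1-\pi_i)\sum_{j\in B}(1-\pi_j)$, these bounds and \eqref{eq:theta} give $-\log(1-x)\ge x\ge a/(d+k+4)$ and
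\[
-\log(1-x)\le\frac{x}{1-x}\le\frac{a\theta}{(1-\theta)(1-(k-1)\theta)^2}\le\frac{a\theta}{1-(2k-1)\theta}=\frac{a}{d-3k-4}.
\]
Now add the units of $A$ one at a time. The factors $1-x$ multiply to $\pi_A/\prod_{i\in A}\pi_i$, and the numbers $a$ sum to $\sigma_A$.
\end{proof}

\end{document}
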